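# Two-Valued Alarm Monitoring over Lossy Channels: Indexability Beyond Markov Sources and Asymptotic Optimality of Whittle's Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver must declare in every slot whether a remote process is in a normal or an alarm state. Luo and Pappas measured its errors by the Age of Missed Alarm (AoMA) and the Age of False Alarm (AoFA), and solved the transmission problem for one two-state Markov source. We study general sources and networks. Throughout, the receiver holds the last delivered label, the sensor sees the source before deciding, and packet losses are i.i.d. and acknowledged. First, for every stationary source and every cost satisfying an integrability condition, we construct one index whose threshold policies are optimal at all communication prices. Second, for independent sources that forget their past, on links with positive loss probabilities, we prove that serving the largest indices is asymptotically optimal when sources and capacity are scaled together. This holds under polymatroid capacity constraints and needs no global attractor assumption. For finite-state sources, the total gap is of order at most the square root of the network size. Finally, we show that the second result can fail on lossless links, and that the first can fail with three-valued estimates or with an action delay.

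## I. Introduction

Many monitoring systems reduce a complicated process to one decision at a remote operator: normal or alarm. The two possible mistakes have different consequences, and both become worse as they persist. Luo and Pappas [1] captured this with the AoMA and the AoFA, which refine the Age of Incorrect Information (AoII) [2]. For one two-state Markov source and a fixed transmission price, they showed that the optimal policy has one age threshold for each type of error.

The purpose of such metrics is to decide which data deserve a scarce network. This requires comparing updates from different sources, at a price that no sensor knows. We therefore ask:

> *Can a sensor express the significance of its data by one number that depends on neither the price nor the network? Is it then enough for the network to serve the largest numbers?*

In the language of restless bandits, these are the questions of indexability and of Whittle's conjecture [3]. Both have negative answers in general [3], [4]. The standard positive results assume indexability together with a global attractor for the mean-field dynamics [4]–[6]. Other policies avoid these assumptions [7], [8], but they are built from the solution of a relaxation of the entire network.

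In semantics-aware estimation, the switching structure of [1] has been extended to finite Markov chains and nonlinear ages [9], [10]. Index policies for the AoII are known for special Markov sources [11]. For general Markov sources in a discounted pull-based model, they are known under a sufficient condition [12].

The closest studies are [1], [9], and the recent work of Sun and Pappas [13]. The last develops index policies for content-aware distortion with overlapping coverage, where indexability has to be verified instance by instance. We show that for a two-valued estimate this verification is unnecessary, however complicated the source is.

Our contributions concern the model of Section II, under the integrability condition of Assumption 1.

1. Every stationary source is indexable. No mixing, finite memory, or monotonicity of the cost is needed (Theorem 1).
2. Whittle's policy is asymptotically optimal for replicated networks of independent regular sources with lossy links, under polymatroid constraints (Theorem 2). We also bound its gap explicitly when all sources differ (Theorem 3).
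3. The positive loss probability, the two-valued estimate, and the timing of the decision cannot be dropped (Theorem 4).

The proofs use several known ideas. Working with the difference of two value functions is standard in two-mode optimal switching [14]. Comparing a constrained system with a virtual unconstrained one follows [7]. Our prices come from the water-filling procedure for polymatroids [15], [16]. The main new step is that, under Whittle's policy, disagreements with the virtual system carry a sign and cancel in pairs.

*Organization:* Sections II and III give the model and the problems. Section IV constructs the index, and Section V treats networks. Section VI gives the counterexamples, and Section VII concludes.

## II. System Model

### A. Remote Estimation Model

*1) Source:* The source is a stationary Markov chain $\{Y_t\}_{t\in\mathbb Z}$ with kernel $P$ on a standard Borel space. Its *label* $X_t=x(Y_t)$ is $0$ (normal) or $1$ (alarm). We write $\sigma=2x-1$. Every stationary process $\{U_t\}$ has this form, with $Y_t=(\dots,U_{t-1},U_t)$.

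*2) Channel:* The success indicators $H_t$ are i.i.d. Bernoulli with mean $p\in(0,1]$ and are independent of the source. Acknowledgments are error-free.

*3) Sensor and Receiver:* In slot $t\ge1$, the sensor observes $Y_t$ and chooses $A_t\in\{0,1\}$ without knowing $H_t$. It may use the whole past and may randomize. The receiver sets $\hat X_t=X_t$ if $A_tH_t=1$, and $\hat X_t=\hat X_{t-1}$ otherwise. The initial estimate is arbitrary. We say that the sensor is *in error* at time $t$ if $e_t:=\mathbb 1\{X_t\ne\hat X_{t-1}\}$ equals $1$.

**Remark 1.** The decision follows the observation, as in [9], [10], [13]. In [1], it is made one slot earlier. Our positive results do not cover that timing, under which Theorem 1 is false for general sources (Theorem 4).

### B. Age Processes and Performance Measure

The cost in slot $t$ is $\ell(Y_t,\hat X_t)\ge0$. We first show that this covers the ages of [1],
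$$\Delta^{\rm MA}_t=(\Delta^{\rm MA}_{t-1}+1)X_t(1-\hat X_t),\qquad \Delta^{\rm FA}_t=(\Delta^{\rm FA}_{t-1}+1)(1-X_t)\hat X_t .$$
Let $R_t$ be the number of consecutive slots, ending at $t$, that have label $X_t$.

**Lemma 1.** *Under every policy, the identities*
$$\Delta^{\rm MA}_t=R_tX_t(1-\hat X_t),\qquad \Delta^{\rm FA}_t=R_t(1-X_t)\hat X_t$$
*hold for all $t\ge1$ if they hold at $t=0$.*

*Proof:* If $X_t=1$ and $\hat X_t=0$, nothing was delivered at time $t$, so $\hat X_{t-1}=0$. By induction, $\Delta^{\rm MA}_{t-1}=R_{t-1}X_{t-1}=R_t-1$. In all other cases both sides of the first identity vanish. The AoFA is symmetric. ∎

Thus the policy decides whether an error is present, while the source alone determines its age. It suffices to include $R_t$ in $Y_t$.

Let $d(y)=\ell(y,0)-\ell(y,1)$ and $\tau_x=\inf\{t\ge1:X_t=x,\ H_t=1\}$. Define
$$b_1(y)=\mathbb E_y\sum_{t=0}^{\tau_1-1}d^+(Y_t),\qquad b_0(y)=\mathbb E_y\sum_{t=0}^{\tau_0-1}d^-(Y_t).$$
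An expectation without a subscript refers to the stationary source.

**Assumption 1.** The functions $\ell(\cdot,0)$, $\ell(\cdot,1)$, $b_0$, and $b_1$ are integrable.

By the Cauchy–Schwarz inequality, this holds whenever the costs are square integrable and $\sum_t\Pr[\tau_x>t]^{1/2}<\infty$ for both labels. We discard the null set of states at which $P^n(b_0+b_1)=\infty$ for some $n\ge0$. The remaining set is absorbing.

**Definition 1.** In an *age model* of degree $k$, the label is a function of an irreducible aperiodic finite chain $U_t$ that can stay arbitrarily long in either label. The state is $Y_t=(U_t,R_t)$, and the cost is $c_{U_t}(R_t)\mathbb 1\{\hat X_t\ne X_t\}$. Each $c_u(s)$ is nonnegative, nondecreasing, unbounded, and $O(s^k)$.

Age models satisfy Assumption 1 because $R_t$ and $\tau_x$ have geometric tails. The source of [1], with cost $\beta\Delta^{\rm MA}+(1-\beta)\Delta^{\rm FA}$ and $0<\beta<1$, is an age model of degree one.

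### C. Network Model

There are $N$ sensors with independent sources and channels. Their kernels, costs, and success probabilities may all differ. They form nonempty groups $\mathcal N_1,\dots,\mathcal N_J$, and $j(i)$ denotes the group of sensor $i$. For $G\subseteq\{1,\dots,J\}$, write $\mathcal N(G)=\bigcup_{j\in G}\mathcal N_j$. A set $\mathcal S$ of sensors may transmit together if
$$|\mathcal S\cap\mathcal N(G)|\le r(G)\quad\text{for all }G. \tag{1}$$
Here $r$ is integer-valued, nondecreasing, and submodular, with $r(\emptyset)=0$ and $r(\{j\})\ge1$.

The case $J=1$ describes shared channels. Constraint (1) also describes access points with overlapping coverage, and routing within one slot through a capacitated network with one sink [15]. In these examples, $p_i$ must not depend on the route.

## III. Problem Formulation

A single sensor that pays $\lambda\ge0$ per transmission minimizes
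$$\mathcal L_\lambda(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\pi\big[\ell(Y_t,\hat X_t)+\lambda A_t\big].$$
In a network, the cost of a scheduler is
$$C(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\mathbb E^\pi\ell_i(Y_{i,t},\hat X_{i,t}).$$
Let $C^*$ be its infimum over all causal schedulers that observe every source and obey (1) in every slot.

**Definition 2.** A source is *regular* if $\mathbb E|P^n\phi(Y_0)-\mathbb E\phi(Y_0)|\to0$ for every bounded measurable $\phi$.

Aperiodic positive Harris chains are regular. So is the history process of any stationary process with a trivial remote past, by backward martingale convergence. Regular sources are ergodic.

## IV. Structural Results of the Optimal Policy

### A. Construction of the Index

Define $\Gamma_\lambda(y,z)=z-\sigma(y)\big(p\sigma(y)z-\lambda\big)^+$. Equivalently,
$$\Gamma_\lambda(y,z)=\begin{cases}\min\{z,\ (1-p)z+\lambda\},&x(y)=1,\\ \max\{z,\ (1-p)z-\lambda\},&x(y)=0.\end{cases} \tag{2}$$
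Writing $(\Gamma_\lambda Z)(y)=\Gamma_\lambda(y,Z(y))$, consider the recursion
$$Z^0_\lambda=\lambda/p+b_1,\qquad Z^{n+1}_\lambda=d+P\,\Gamma_\lambda Z^n_\lambda. \tag{3}$$
Its limit measures the benefit of ending the current slot with estimate $1$ rather than $0$.

**Lemma 2.** *Under Assumption 1, $Z^n_\lambda$ decreases to an integrable solution of $Z_\lambda=d+P\,\Gamma_\lambda Z_\lambda$. The function $a_\lambda:=p\sigma Z_\lambda-\lambda$ satisfies*
$$0\le a_\lambda-a_{\lambda'}\le2(\lambda'-\lambda)\quad(\lambda\le\lambda'),\qquad a_\lambda\ge p\big((\sigma d)^+-b_{1-x}\big)-2\lambda. \tag{4}$$

*Proof:* (Sketch) The map (2) is monotone in $z$ and jointly nonexpansive in $(z,\lambda/p)$. See Appendix A for details. ∎

**Definition 3.** The *index* is $W(y)=\sup\{\lambda\ge0:a_\lambda(y)>0\}\in[0,\infty]$, with $\sup\emptyset=0$.

By (4), $W>\lambda$ if and only if $a_\lambda>0$, and $W=\lambda>0$ implies $a_\lambda=0$. Moreover,
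$$W\ge\tfrac p2\big((\sigma d)^+-b_{1-x}\big). \tag{5}$$

### B. Optimality at Every Price

The next lemma identifies $a_\lambda$ as the advantage of transmitting when in error. Hence $W$ is the average-cost Whittle index. Let $g(\lambda)=\mathbb E\ell(Y_0,0)-\mathbb E[X_0a^+_\lambda(Y_0)]$.

**Lemma 3.** *Under Assumption 1, every policy satisfies*
$$\sum_{t=1}^T\mathbb E\big[\ell(Y_t,\hat X_t)+\lambda A_t\big]=Tg(\lambda)+\sum_{t=1}^T\mathbb E\rho_t+O(1),$$
*where the last term is bounded uniformly in $T$ and the policy, and*
$$\rho_t=e_t\big(a_\lambda^+(Y_t)-A_ta_\lambda(Y_t)\big)+\lambda A_t(1-e_t)\ge0 .$$
*The same holds for each sensor of a network, under any scheduler.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Let a stationary source and its cost satisfy Assumption 1. For every $\lambda\ge0$, the minimum of $\mathcal L_\lambda$ is $g(\lambda)$. It is attained by transmitting exactly when*
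$$X_t\ne\hat X_{t-1}\quad\text{and}\quad W(Y_t)>\lambda .$$
*If $\lambda>0$, either action may be used in an error with $W(Y_t)=\lambda$.*

*Proof:* Every policy has $\rho_t\ge0$, and these policies have $\rho_t=0$. ∎

The switching structure follows, together with its dependence on the price.

**Corollary 1.** *In an age model, there is an optimal policy with one age threshold for each state $u$, and all thresholds are nondecreasing in $\lambda$.*

*Proof:* It suffices to show that $\sigma(u)Z_\lambda^n(u,s)$ is nondecreasing in $s$. For $n=0$, this holds because $b_1(u,s)$ is nondecreasing in $s$ on label $1$ and constant in $s$ on label $0$. In (3), the term $\sigma d=c_u(s)$ is nondecreasing. Transitions within a label preserve monotonicity by (2), and transitions to the other label contribute terms that do not depend on $s$. ∎

## V. Asymptotic Optimality

### A. Main Results

To break ties, give sensor $i$ the priority $\omega_{i,t}=(W_i(Y_{i,t}),\xi_{i,t})$. The marks $\xi_{i,t}$ are independent and uniform on $(0,1)$, and pairs are ordered lexicographically.

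The *index policy* $\pi^W$ scans the sensors that are in error and have a positive index, in decreasing order of priority. It schedules each one whose addition preserves (1). Each sensor needs only its own source, cost, and success probability to compute its priority.

**Theorem 2.** *Fix a network in which every sensor satisfies Assumption 1, has a regular source, and has $p_i<1$. Replace each sensor by $n$ independent copies in the same group, and replace $r$ by $nr$. Then*
$$C(\pi^W)-C^*=o(n).$$
*If every chain $Y_i$ has finitely many states, the gap is $O(\sqrt n)$.*

The next result needs no replication. It is useful when both types of error can become urgent.

**Theorem 3.** *Let every sensor satisfy Assumption 1, and let $r(G)\ge\alpha|\mathcal N(G)|$ for all $G$, where $\alpha>0$. Fix $\bar\lambda>\max_i\mathbb E|d_i|/\alpha$, an integer $L\ge1$, and $q>0$. Let $\varepsilon_i$ be the stationary probability of the states $y$ that violate*
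$$(1-p_i)^L\,\Pr\nolimits_y\big[W_i(Y_{i,L})>\bar\lambda,\ X_{i,L}=x\big]\ge q\quad\text{for both }x=0,1. \tag{6}$$
*Then, for every $\kappa\ge0$,*
$$C(\pi^W)-C^*\le\kappa\Big(\frac{3\sqrt{JN}}q+\sum_i\varepsilon_i\Big)+\sum_i\mathbb E(|d_i|-\kappa)^+ .$$

**Corollary 2.** *Fix $\alpha>0$ and a finite family of age models of degree $k$, each with a success probability below one. Uniformly over networks of $N\ge2$ sensors from this family with $r(G)\ge\alpha|\mathcal N(G)|$,*
$$C(\pi^W)-C^*=O\big(\sqrt{JN}\,(\log N)^k\big).$$

*Proof:* In an age model, $b_{1-x(u)}(u,s)$ does not depend on $s$. By (5), there is $s_0$ such that $W(u,s)>\bar\lambda$ whenever $s\ge s_0$. From any initial state, the probability that slots $L-s_0+1,\dots,L$ all have label $x$ tends to a positive limit. For $L\ge s_0$, it depends on the initial state only through $u$. Thus (6) holds at all states for some $L$ and $q$. Since $R_t$ has geometric tails, taking $\kappa$ to be a large multiple of $(\log N)^k$ makes the last sum $O(1)$. ∎

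### B. A Reference System

A *threshold* is a pair $\theta=(\lambda,u)\in[0,\infty)\times[0,1]$ with $\theta\ge(0,1)$. Note that $\omega>(\lambda,1)$ means $W>\lambda$.

Extend the channels and marks to all $t\in\mathbb Z$. The *reference copy* of sensor $i$ shares its source, channel, and marks, but ignores (1). It transmits whenever it is in error and $\omega_{i,t}>\theta$. We use its stationary version: its estimate at time $t$ is the label of the latest slot $s\le t$ with $\omega_{i,s}>\theta$ and $H_{i,s}=1$, or $0$ if there is no such slot.

Let $f_i(\theta)$ be its transmission frequency. By Lemma 3, its expected estimation cost is $g_i(\lambda)-\lambda f_i(\theta)$.

For a vector $F$, write $F(G)=\sum_{j\in G}F_j$. Call $F\geq0$ *feasible* if $F(G)\le r(G)$ for all $G$, and call $G$ *tight* if equality holds.

**Lemma 4.** *With $\alpha$ and $\bar\lambda$ as in Theorem 3, there are thresholds $\theta_j=(\lambda_j,u_j)\le(\bar\lambda,1)$ such that:*

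*(i) The vector $F_j=\sum_{i\in\mathcal N_j}f_i(\theta_j)$ is feasible.*

*(ii) If $\lambda_j>0$, the set $\{j':\theta_{j'}\ge\theta_j\}$ is tight.*

*(iii) The total expected estimation cost of the reference copies is at most $C^*$.*

*Proof:* See Appendix B. ∎

Fix these thresholds. An integral polymatroid intersected with an integer box is an integral polytope [17]. Hence $F$ is a convex combination of feasible integer vectors that differ from it by at most one in each coordinate. Fix one such vector $F^\circ$ with positive weight. Every set that is tight for $F$ is tight for $F^\circ$.

We track four sets of sensors:

- $\mathcal S_t$ contains those scheduled by $\pi^W$.
- $\mathcal I_t$ contains those whose reference copy transmits.
- $\mathcal D_t$ contains those that are in error under $\pi^W$ and have $\omega_{i,t}>\theta_{j(i)}$.
- $\mathcal K_t$ contains those whose real and reference estimates differ after slot $t$.

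**Lemma 5.** *In every slot, $|\mathcal S_t\triangle\mathcal D_t|\le\sum_j\big||\mathcal D_t\cap\mathcal N_j|-F_j^\circ\big|$.*

*Proof:* (Sketch) If the right side is zero, the scan selects exactly $\mathcal D_t$. Adding or removing one member of $\mathcal D_t$ changes the left side by at most one. See Appendix C for details. ∎

### C. Disagreements Cancel in Pairs

Call a state $y$ of sensor $i$ *$(L,q)$-good* if
$$(1-p_i)^L\,\Pr\nolimits_y\big[\omega_{i,L}>\theta_{j(i)},\ X_{i,L}=x\big]\ge q\quad\text{for both }x=0,1.$$

**Lemma 6.** *For all $L\ge1$ and $q>0$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\big|\{i\in\mathcal K_t:Y_{i,t}\text{ is }(L,q)\text{-good}\}\big|\le\frac{3\sqrt{JN}}q .$$

*Proof:* Define
$$V^+_{j,t}=|(\mathcal D_t\setminus\mathcal I_t)\cap\mathcal N_j|,\qquad V^-_{j,t}=|(\mathcal I_t\setminus\mathcal D_t)\cap\mathcal N_j|.$$
These count the disagreements that currently add to the real demand and those that subtract from it.

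*Step 1: The two signs are rarely present together.* Since estimates are two-valued, a delivery in error flips the estimate. If both copies transmit, they agree before and after the slot. Therefore the membership of $i$ in $\mathcal K$ changes exactly when $i\in\mathcal S_t\triangle\mathcal I_t$ and $H_{i,t}=1$.

Let $\Phi_t=\sum_{i\in\mathcal K_t}1/p_i$ and $\psi(\mathcal U)=|\mathcal U\setminus\mathcal K_{t-1}|-|\mathcal U\cap\mathcal K_{t-1}|$. Averaging over the channels in slot $t$ gives
$$\mathbb E[\Phi_t-\Phi_{t-1}]=\mathbb E\,\psi(\mathcal S_t\triangle\mathcal I_t).$$
We have $\mathcal D_t\triangle\mathcal I_t\subseteq\mathcal K_{t-1}$, and adding or removing one element changes $\psi$ by one. Lemma 5 therefore yields
$$\begin{aligned}\psi(\mathcal S_t\triangle\mathcal I_t)&\le-\sum_j(V^+_{j,t}+V^-_{j,t})+|\mathcal S_t\triangle\mathcal D_t|\\&\le\sum_j\Big(-V^+_{j,t}-V^-_{j,t}+|V^+_{j,t}-V^-_{j,t}|+\big||\mathcal I_t\cap\mathcal N_j|-F_j^\circ\big|\Big)\\&=-2\sum_j\min\{V^+_{j,t},V^-_{j,t}\}+\sum_j\big||\mathcal I_t\cap\mathcal N_j|-F^\circ_j\big|.\end{aligned}$$
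The count $|\mathcal I_t\cap\mathcal N_j|$ is a sum of independent Bernoulli variables and has mean $F_j$. The last sum thus has expectation at most $\sum_j(\sqrt{|\mathcal N_j|}+1)\le\sqrt{JN}+J$. Since $\Phi_t$ is bounded,
$$\limsup_{T\to\infty}\frac2T\sum_{t=1}^T\sum_j\mathbb E\min\{V^+_{j,t},V^-_{j,t}\}\le\sqrt{JN}+J. \tag{7}$$

*Step 2: Many disagreements produce both signs.* Condition on everything up to the end of slot $t$. Suppose that $k_j$ sensors of $\mathcal K_t\cap\mathcal N_j$ are in good states, and let $i$ be one of them.

If $H_{i,t+1}=\dots=H_{i,t+L-1}=0$, its two estimates stay unchanged, whatever the scheduler does. If also $\omega_{i,t+L}>\theta_j$, then $i$ is counted in exactly one of $V^+_{j,t+L}$ and $V^-_{j,t+L}$. The label $X_{i,t+L}$ decides which.

For each sign, these events have probability at least $q$ and are independent across sensors. Hence each of $V^\pm_{j,t+L}$ stochastically dominates a binomial variable with mean $\mu=qk_j$. This gives $\mathbb E(\mu-V^\pm_{j,t+L})^+\le\sqrt\mu/2$, and so, conditionally,
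$$\mathbb E\min\{V^+_{j,t+L},V^-_{j,t+L}\}\ge\mu-\sqrt\mu\ge\frac{qk_j-1}2 .$$
Summing over $j$ and applying (7) bounds the required average by $(\sqrt{JN}+2J)/q\le3\sqrt{JN}/q$. ∎

*Proof of Theorem 3:* Every state satisfying (6) is good, because $\theta_j\le(\bar\lambda,1)$. In slot $t$, the real and reference costs of sensor $i$ differ by at most
$$|d_i(Y_{i,t})|\,\mathbb 1\{i\in\mathcal K_t\}\le\kappa\mathbb 1\{i\in\mathcal K_t\}+(|d_i(Y_{i,t})|-\kappa)^+ . \tag{8}$$
Sum over $i$, and apply Lemmas 4(iii) and 6. ∎

*Proof of Theorem 2:* (Sketch) Lemma 6 handles the sensors whose reference copies report both labels. Each remaining sensor is either indifferent between the two estimates or has states of infinite index, which are almost always served. See Appendix D for details. ∎

## VI. Limits of the Results

Step 2 of Lemma 6 uses packet losses to mix the two signs. Without losses, the network can oscillate between raising alarms and clearing them.

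**Theorem 4.** *(i) Theorem 2 is false if $p_i=1$ is allowed. There is a network with $J=1$ and irreducible aperiodic sources of at most three states whose $n$-fold replication has $C(\pi^W)-C^*=\Omega(n)$.*

*(ii) If labels and estimates take three values, there is a finite-state source for which raising the price changes the optimal action in some state from silence to transmission.*

*(iii) The same can happen with two-valued estimates if $A_t$ must be chosen before $Y_t$ is observed.*

*Proof:* See Appendix E. ∎

## VII. Conclusion

For two-valued alarm reporting with the decision made after the observation, data significance can be expressed by one number. Theorem 1 showed that this index is optimal at every price for any stationary source satisfying Assumption 1. Theorems 2 and 3 showed that, under their mixing and loss conditions, it also suffices for large networks with polymatroid constraints. Theorem 4 showed that the restrictions on losses, estimates, and timing cannot simply be removed. Our constants deteriorate when losses or alarms become rare, and bounds that are uniform in the rare-alarm regime remain open.

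## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* Conditioning on the first slot gives
$$b_1=d^++P[(1-px)b_1],\qquad b_0=d^-+P[(1-p(1-x))b_0].$$
Let $\overline Z=\lambda/p+b_1$ and $\underline Z=-\lambda/p-b_0$. By (2),
$$\Gamma_\lambda\overline Z=\lambda/p+(1-px)b_1,\qquad \Gamma_\lambda\underline Z=-\lambda/p-(1-p(1-x))b_0 .$$
The monotone map $Z\mapsto d+P\,\Gamma_\lambda Z$ therefore sends $\overline Z$ to $\overline Z-d^-$, and sends $\underline Z$ to $\underline Z+d^+$. Hence the iterates (3) decrease and stay above $\underline Z$. By dominated convergence, their limit is a fixed point. It satisfies
$$\underline Z+d^+\le Z_\lambda\le\overline Z-d^- .$$
This proves integrability and the last inequality in (4).

Each branch of (2) is a minimum or maximum of $z$ and a convex combination of $z$ and $\pm\lambda/p$. Thus
$$|\Gamma_\lambda(y,z)-\Gamma_{\lambda'}(y,z')|\le\max\{|z-z'|,\ |\lambda-\lambda'|/p\}.$$
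Induction gives $|Z^n_\lambda-Z^n_{\lambda'}|\le|\lambda-\lambda'|/p$. Passing to the limit proves the first part of (4). ∎

*Lemma 3.* Write $Z_t=Z_\lambda(Y_t)$, $a_t=a_\lambda(Y_t)$, $\sigma_t=\sigma(Y_t)$, and $D_t=Z_t-\sigma_ta_t^+$. Let $\mathcal F_t$ contain the history of all sensors through slot $t$. The fixed-point equation says that $d(Y_t)=Z_t-\mathbb E[D_{t+1}\mid\mathcal F_t]$. Since $D_t$ is stationary and integrable,
$$\sum_{t=1}^T\mathbb E[d(Y_t)\hat X_t]=\sum_{t=1}^T\mathbb E\big[Z_t(\hat X_t-\hat X_{t-1})+\sigma_ta_t^+\hat X_{t-1}\big]+O(1).$$
We have $\hat X_t-\hat X_{t-1}=\sigma_te_tA_tH_t$ and $\sigma_t\hat X_{t-1}=X_t-e_t$. Each summand on the right therefore equals
$$\mathbb E\big[(a_t+\lambda)e_tA_t+a_t^+(X_t-e_t)\big].$$
Substituting this into $\ell(Y_t,\hat X_t)=\ell(Y_t,0)-d(Y_t)\hat X_t$ proves the identity. ∎

## Appendix B: Proof of Lemma 4

List the labels of the slots with $\omega_{i,t}>\theta$ and $H_{i,t}=1$. The deliveries of the reference copy are the changes in this binary sequence, so their expected frequency per slot is $p_if_i(\theta)$. Deliveries of the two labels alternate. Hence each label accounts for half of $f_i(\theta)$.

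Inserting a symbol into a binary sequence adds zero, one, or two changes. Thus, for $\theta'\le\theta$,
$$0\le f_i(\theta')-f_i(\theta)\le2\Pr[\theta'<\omega_{i,0}\le\theta]. \tag{B1}$$
Every estimation cost is at least $\mathbb E\ell_i(Y_{i,0},0)-\mathbb E|d_i|$, whereas $g_i(\lambda)\le\mathbb E\ell_i(Y_{i,0},0)$. Therefore
$$f_i(\lambda,u)\le\mathbb E|d_i|/\lambda\qquad(\lambda>0). \tag{B2}$$

Start all groups at $(\bar\lambda,1)$. By (B2), every constraint with nonempty $G$ is slack. Since the marks are continuous, $m(\theta)=\sum_i\Pr[\omega_{i,0}>\theta]$ takes every value between $m(\bar\lambda,1)$ and $m(0,1)$. We may thus lower a common threshold with $m$ as its parameter. By (B1), all frequencies then increase continuously.

Whenever a set becomes tight, freeze the thresholds of its groups and continue with the others. Stop when all groups are frozen or the common threshold reaches $(0,1)$. Feasibility is preserved, which proves (i). By submodularity, a union of tight sets is tight. Hence the set of frozen groups is tight after each freezing, which proves (ii).

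By (ii), the set $G_v=\{j:\lambda_j>v\}$ is tight for every $v\ge0$. Any scheduler obeying (1) therefore satisfies
$$\sum_i\lambda_{j(i)}A_{i,t}\le\int_0^\infty r(G_v)\,dv=\sum_j\lambda_jF_j .$$
Summing Lemma 3 over the sensors gives $C^*\ge\sum_ig_i(\lambda_{j(i)})-\sum_j\lambda_jF_j$. The right side is the total reference cost, which proves (iii). ∎

## Appendix C: Proof of Lemma 5

We omit the time index and call the scanned sensors *candidates*. The sets satisfying (1) are the independent sets of a matroid [18], also when fictitious sensors are added to the groups.

First suppose that $|\mathcal D\cap\mathcal N_j|=F^\circ_j$ for all $j$. Consider a candidate $i\in\mathcal N_j\setminus\mathcal D$. Then $(0,1)<\omega_i\le\theta_j$, so $\lambda_j>0$ and $G=\{j':\theta_{j'}\ge\theta_j\}$ is tight for $F^\circ$. All $r(G)$ members of $\mathcal D\cap\mathcal N(G)$ precede $i$ in the scan. Since $\mathcal D$ satisfies (1), induction along the scan shows that all members of $\mathcal D$ are accepted and all other candidates are rejected. Thus $\mathcal S=\mathcal D$.

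In a matroid, the scan accepts a candidate exactly when it is not spanned by the candidates preceding it. Inserting a new candidate $e$ therefore cannot cause a rejected candidate to be accepted. It also cannot reduce $|\mathcal S|$, which is the rank of the candidate set. Hence $\mathcal S$ is unchanged, gains $e$, or gains $e$ and loses one other element. If $e$ is also added to $\mathcal D$, then $|\mathcal S\triangle\mathcal D|$ changes by at most one in each case. The same holds for a removal.

We reach the first situation through $\sum_j\big||\mathcal D\cap\mathcal N_j|-F_j^\circ\big|$ such operations. Each removes a member of $\mathcal D$ or inserts a fictitious candidate with priority above the threshold of its group. ∎

## Appendix D: Proof of Theorem 2

The base network satisfies $r(G)\ge\alpha|\mathcal N(G)|$ for some $\alpha>0$. Choose its thresholds by Lemma 4. The same thresholds work for every $n$, with $F$ replaced by $nF$. Here $J$ is fixed and $N$ is proportional to $n$.

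Call a nonnegative process *negligible* if the upper limit of its expected time average is $o(n)$. Let $\mathcal T$ contain the sensors with $\Pr[\omega_{i,0}>\theta_{j(i)},X_{i,0}=x]>0$ for both labels, and let $\mathcal O$ contain the rest. Reference copies in $\mathcal O$ almost surely never transmit.

*Step 1: $|\mathcal K_t\cap\mathcal T|$ is negligible.* By regularity, for every $\varepsilon>0$ there are $L$ and $q>0$ such that each sensor of $\mathcal T$ is in a good state with probability at least $1-\varepsilon$. These constants do not depend on $n$. Lemma 6 gives the bound $3\sqrt{JN}/q+\varepsilon N$, and $\varepsilon$ is arbitrary.

*Step 2: $|\mathcal S_t\triangle\mathcal I_t|$ is negligible.* A member of $\mathcal S_t\triangle\mathcal I_t$ either belongs to $\mathcal K_{t-1}$ or enters $\mathcal K_t$ with probability $p_i$. Step 1 therefore handles the part in $\mathcal T$.

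The set $G_0=\{j:\lambda_j>0\}$ is tight, so $\mathbb E|\mathcal I_t\cap\mathcal N(G_0)|=nr(G_0)$. The capacity constraint gives
$$\mathbb E|\mathcal S_t\cap\mathcal O\cap\mathcal N(G_0)|\le\mathbb E|(\mathcal S_t\triangle\mathcal I_t)\cap\mathcal T|.$$
A sensor of $\mathcal O$ outside $\mathcal N(G_0)$ has threshold $(0,1)$, so its index is positive on at most one label. Its estimate changes at most once, and its expected total number of transmissions is at most $1/p_i$. Thus $|\mathcal S_t\cap\mathcal O|$ is negligible as well.

*Step 3: Infinite indices are rarely rejected.* For each sensor, $W$ is almost surely finite on at least one label. Otherwise, by ergodicity, the slots with $W=\infty$ and $H=1$ would show label changes at a positive frequency. This would contradict (B2) as $\lambda\to\infty$.

Reference transmissions are split equally between the labels. Hence the number $Q_{G,t}$ of members of $\mathcal I_t\cap\mathcal N(G)$ with infinite index has mean at most $nr(G)/2$. Its variance is at most $N$.

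If the scan rejects an infinite index, some nonempty $G$ already contains $nr(G)\ge n$ scheduled sensors with infinite index. Consequently,
$$\frac n2\,\mathbb 1\{\text{an infinite index is rejected at }t\}\le|\mathcal S_t\triangle\mathcal I_t|+\sum_G|Q_{G,t}-\mathbb EQ_{G,t}|.$$
The right side is negligible. Together with Step 2, this shows that the number of sensors of $\mathcal O$ that are in error with infinite index is negligible.

*Step 4: The cost of the sensors in $\mathcal O$.* Taking expectations in the fixed-point equation gives
$$\mathbb Ed=\mathbb E[\sigma a_\lambda^+]\quad\text{for every }\lambda\ge0. \tag{D1}$$

Suppose that a sensor of $\mathcal O$ has $\mathbb Ed>0$. Then $\mathbb E[xa_\lambda^+]\ge\mathbb Ed$ for all $\lambda$. Since $a^+_\lambda\le a^+_0$, dominated convergence shows that $\Pr[X_0=1,W(Y_0)=\infty]>0$. Its reference estimate is therefore always $1$, so it belongs to $\mathcal K_t$ exactly when its real estimate is $0$.

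Given $\varepsilon>0$, regularity and $p<1$ provide $L$ and $q>0$ with the following property. Outside a set of source states of probability at most $\varepsilon$, such a member of $\mathcal K_t$ is in error with infinite index at time $t+L$ with conditional probability at least $q$. By Step 3, the number of these sensors in $\mathcal K_t$ is negligible. The case $\mathbb Ed<0$ is symmetric.

Now suppose that $\mathbb Ed=0$, and let $j$ be the group of the sensor. The function $a^+_{\lambda_j}$ is supported on at most one label, so (D1) forces it to vanish almost surely. The index policy transmits only in errors with $a_0>0$, where $a_{\lambda_j}\ge-2\lambda_j$ by (4). Thus $\rho_t\le2\lambda_jA_t$ at price $\lambda_j$. The reference cost of this sensor is $g(\lambda_j)$. By Lemma 3 and Step 2, these sensors together have excess cost $o(n)$.

*Step 5: Conclusion.* For all other sensors, the number of disagreements is negligible. Apply (8), divide by $n$, and let $n\to\infty$ and then $\kappa\to\infty$. Lemma 4(iii) gives the claimed gap of $o(n)$.

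For finite-state sources, we may take $\varepsilon=0$ in Steps 1 and 4 and keep $\kappa$ fixed. Every negligible quantity above is then $O(\sqrt n)$. ∎

## Appendix E: Proof of Theorem 4

All links in this appendix are lossless, and correct estimates cost nothing.

*Part (i).* Take $n$ sensors of each of two types and $M=0.9n$ channels, where $n$ is a multiple of $10$. All initial estimates are $0$.

- Type I has a normal state $0$ and alarm states $h$ and $l$, with error costs $6$, $4$, and $2$. From $0$, it moves to each state with probability $1/3$. From $h$ or $l$, it returns to $0$. Its stationary law is $(3/5,1/5,1/5)$.
- Type II has i.i.d. fair labels and error cost $6$.

Here $b_{1-x}=0$. By (5), $W\ge3$ for type II and for state $0$. For $\lambda<3$, the fixed-point equation then gives $a_\lambda(h)=4-2\lambda$ and $a_\lambda(l)=2-2\lambda$. Thus $W(h)=2$ and $W(l)=1$.

Consider reserving $n/2$ channels for type II, $n/5$ for reporting $h$, and $n/5$ for clearing the alarms reported in the previous slot. The number of type II sensors in error is always binomial with parameters $(n,1/2)$. This scheduler shows that $C^*\le0.4n+O(\sqrt n)$.

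At $\lambda=3/2$, the threshold policies have total estimation cost $0.4n$ and total frequency $M$. Let $w_t$ be the number of sensors whose action under $\pi^W$ departs from that threshold rule. Since $|a_{3/2}|\ge1$ at all states, Lemma 3 gives
$$C(\pi^W)\ge0.4n+\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ew_t . \tag{E1}$$

Call a slot *clean* if no sensor with $W\ge3$ is rejected. Let $v_t$ be the number of type I sensors with estimate $1$ after slot $t$. Set $z_t=v_t/n-1/5$ if slot $t$ is clean, and $z_t=1$ otherwise. Write the number of type II errors in slot $t+1$ as $n(1/2+\zeta_{t+1})$. The variable $\zeta_{t+1}$ is independent of the past and has mean $0$ and variance $1/(4n)$.

Let $\delta=1/25$, and suppose that $|z_t|\le3\delta$. In slot $t+1$, the policy first serves the type II errors and the $v_t$ clearings. It then fills the remaining channels with new alarms. Hence
$$z_{t+1}=-z_t-\zeta_{t+1},$$
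provided that $|\zeta_{t+1}|\le\delta$ and at least $0.36n$ type I sources are in alarm. These conditions fail with probability $O(e^{-cn})$ for some $c>0$.

Choose an even, nonnegative $C^2$ function $\phi$ with $\phi(z)=z^2$ for $|z|\le2\delta$ and $\phi(z)=0$ for $|z|\ge3\delta$. When $|z_t|>3\delta$, the increment of $\phi(z_t)$ is nonnegative. Taylor's theorem therefore gives
$$\mathbb E[\phi(z_{t+1})-\phi(z_t)]\ge\frac{\Pr[|z_t|\le\delta]}{4n}-\frac{\|\phi''\|_\infty\Pr[|z_t|>\delta]}{8n}-O(e^{-cn}).$$
The left side has time average zero. For large $n$, the lower time average of $\Pr[|z_t|>\delta]$ is thus at least a positive constant.

Let $h_t$ count the sources in state $h$. We claim that
$$\delta n\,\mathbb 1\{|z_t|>\delta\}\le w_t+w_{t-1}+|h_t-n/5| . \tag{E2}$$
If slot $t$ is not clean, no type I alarm is reported in it. Each sensor in state $h$ was then either rejected at $t$ or left uncleared at $t-1$, so $h_t\le w_t+w_{t-1}$.

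If slot $t$ is clean, $|v_t-h_t|$ is at most the number of sensors in state $h$ with estimate $0$ or in state $l$ with estimate $1$. This number is also at most $w_t+w_{t-1}$, which proves (E2).

Since $\mathbb E|h_t-n/5|=O(\sqrt n)$, inequalities (E1) and (E2) give a gap of $\Omega(n)$.

*Parts (ii) and (iii).* Both sources run through cycles of fixed length, with a uniformly random phase. Call an error of cost $400$ *severe*. Charge half of each severe error to its own cycle and half to the next.

Given the past and the randomization of the policy, the behavior within a cycle is a deterministic decision tree. In both examples, a tree that risks a severe error does so with probability at least $1/4$. The last slot of a cycle has error cost $400$, so a cycle that starts with the wrong estimate follows a severe error. In either case, the expected charge is at least $50$, which exceeds every cost below. It therefore suffices to compare trees that start with the correct estimate and avoid severe errors.

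For (ii), a cycle has labels $(B,C,B,A)$ and error costs $(1,4,400,400)$. It starts with estimate $A$. Omitting useless transmissions leaves four schedules.

| Transmission slots | Cost per cycle | $\lambda=2$ | $\lambda=5$ |
|---|---|---|---|
| 1, 4 | $2\lambda+4$ | 8 | **14** |
| 2, 3, 4 | $3\lambda+1$ | **7** | 16 |
| 3, 4 | $2\lambda+5$ | 9 | 15 |
| 1, 2, 3, 4 | $4\lambda$ | 8 | 20 |

The optimal action in slot 1 is silence at $\lambda=2$ and transmission at $\lambda=5$.

For (iii), a cycle has labels $(1,0,\eta,\eta',0)$ and error costs $(0,1,400\eta,400\eta',400)$, where $\eta$ and $\eta'$ are fresh independent fair bits. It starts with estimate $0$, and each action is chosen before the label of its slot is seen.

If the estimate is $1$ after slot 2, the least cost is $2\lambda+1$. It is attained by transmitting in slots 1 and 5.

Otherwise, the sensor must transmit in slot 3, and also in slot 4 if $\eta=0$. With probability $3/4$, it must then clear an alarm. The least expected cost is $9\lambda/4$, and attaining it requires silence in slot 1.

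Thus the optimal action for slot 1 is silence at $\lambda=1$, where $9/4<3$, and transmission at $\lambda=8$, where $17<18$. ∎
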